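\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Area Convexity, the Hilbert Transform, and Accelerated Methods for Convex Problems with Matrix Affine Constraints}
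\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex optimization with affine constraints whose residual is measured in a non-Euclidean norm. For every bilinear saddle-point problem on finite-dimensional compact convex sets, we show that the smallest range of an area-convex prox-function equals, up to absolute constants, a norm of the vector-valued Hilbert transform. Guided by this, we use the complex matrix logarithm to build an explicit area-convex prox-function for the case where both the variable and the multiplier are matrices. It gives a method for minimizing a smooth convex function plus the trace norm of an $m\times m$ affine residual over positive semidefinite matrices of unit trace. The method uses $\tilde O(1/\e)$ matrix exponentials, matrix logarithms, and applications of the constraint map, of a completely positive majorant of it, and of their adjoints. For a majorant of fixed norm, the dimensions enter this count only through logarithms. The earlier first-order bound known to us is $\tilde O(\min\{1/\e^2,\sqrt m/\e\})$.
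\end{abstract}

\section{Introduction}

This paper is about the affinely constrained convex problem
\begin{equation}\label{P}
\min_{x\in Q,\ \cA x=b} f(x):=\E[f(x,\xi)].
\end{equation}
Dvinskikh and Gasnikov \cite{DG} (see also \cite{GDG}) based their theory of decentralized optimization on \eqref{P}. They count oracle calls for $f$ and applications of $\cA$ separately. Their primal methods replace the constraint by a multiple of $\|\cA x-b\|_2^2$, and they single out this step as the one part of the theory that needs the Euclidean prox-structure. The decentralized Mirror-Prox method of \cite{RBD} allows any norm for $x$, but it also keeps the Euclidean norm for the multipliers.

If the residual is measured in a general norm, the exact penalty leads to the problem
\begin{equation}\label{SP}
\min_{x\in Q}\max_{y\in\cY}\ f(x)+\la\cA x-b,y\ra ,
\end{equation}
where $\cY$ is a ball of the dual norm. Smoothing \cite{Nes05} and Mirror-Prox \cite{Nem04} solve \eqref{SP} at the rate $O(1/N)$ when $f$ is smooth, but they need a strongly convex prox-function on $\cY$. For the $\ell_1$-norm, $\cY$ is a cube, and the range of any such function is at least proportional to the dimension \cite{ST18}.

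Sherman \cite{She17} overcame this difficulty for a simplex and a cube. He used one joint prox-function of $(x,y)$ and replaced strong convexity by a weaker property, area convexity. This gave methods with $\tilde O(1/\e)$ iterations for maximum flow \cite{She17} and optimal transport \cite{JST19}. Jambulapati and Tian \cite{JT23} extended the construction to a matrix variable $x$, with $y$ still in a cube. These works leave two questions open. For which $Q$, $\cY$ and $\cA$ does a good area-convex function exist? And can one accelerate when the multiplier is itself a matrix?

The second question concerns the problem
\begin{equation}\label{MP}
\min_{X\in\cD_n}F(X):=f(X)+R_y\|\cA X-B\|_1,\qquad
\cD_n=\{X\succeq0:\ \tr X=1\}.
\end{equation}
Here $X$ is a Hermitian $n\times n$ matrix and $\cA X$, $B$ are Hermitian $m\times m$ matrices. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_\infty$ for the spectral norm. Every linear map between spaces of Hermitian matrices has a representation
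\begin{equation}\label{Kraus}
\cA X=\sum_j\epsilon_jE_jXE_j^*,\qquad \epsilon_j=\pm1,\quad E_j\in\mathbb C^{m\times n}.
\end{equation}
We fix one, define the completely positive majorant $|\cA|$, and fix a number $\Lambda>0$ as follows:
\begin{equation}\label{Lambda}
|\cA|X=\sum_jE_jXE_j^*,\qquad
\Lambda\ge\max\Big\{\Big\|\sum_jE_j^*E_j\Big\|_\infty,\ \|B\|_1\Big\}.
\end{equation}
The map $|\cA|$ plays the role of the entrywise absolute value used in \cite{She17}. For the best representation, the first term of the maximum is the diamond norm of $\cA$ \cite{Wit81}. The second term can be dropped if $\cA X=B$ has a solution in $\cD_n$.

For linear $f$ and $R_y=\Lambda=1$, matrix multiplicative weights \cite{AK16} and Mirror-Prox solve \eqref{MP} in
\begin{equation}\label{old}
\min\left\{O\left(\frac{\ln n}{\e^2}\right),\ O\left(\frac{\sqrt{m\ln n}}{\e}\right)\right\}
\end{equation}
iterations. We know of no better general bound for first-order methods. The direct matrix analogue of Sherman's function is not even convex (Remark~\ref{naive}).

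\subsection{Contribution}
\begin{itemize}
\item We answer the first question for all finite-dimensional compact convex sets $Q$, $\cY$. Let $\Theta_*$ be the smallest range of an area-convex function for \eqref{SP}, and let $\cH$ be the Hilbert transform on the circle $\T$. Theorem~\ref{thm:H} states that
\[
\sqrt3\,\hbar\le\Theta_*\le4\hbar,\qquad
\hbar=\sup_{x:\T\to Q,\ y:\T\to\cY}\int_\T\la\cA\cH x,y\ra .
\]
It follows that the range is at most logarithmic in the dimension when $\cY$ is an $\ell_p$-ball and the bilinear term is bounded by one. It also follows that the logarithm in Sherman's range is necessary, and that some geometries force a polynomial range. The upper bound is an existence statement. The lower bound concerns prox-functions and not arbitrary algorithms.

\item We answer the second question with an explicit prox-function (Theorem~\ref{thm:r}). Its main part is the partial Legendre transform in $V$ of $\re\tr(Z\ln Z-Z)$, where $Z=\rho+\ii V$. The multiplier update has the closed form $Y=\im\ln Z$. This matrix always lies in the spectral ball of radius $\pi/2$, so no projection is needed.

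\item For $L$-smooth convex $f$ with oracle variance $\sigma^2$, we solve \eqref{MP} in expectation with
\[
\tilde O\left(\frac{R_y\Lambda}{\e}+\sqrt{\frac L\e}\right)\text{ matrix operations and }
\tilde O\left(1+\sqrt{\frac L\e}+\frac{\sigma^2}{\e^2}\right)\text{ oracle calls}
\]
(Theorem~\ref{thm:main}). A \emph{matrix operation} is an exact evaluation of $\cA$, $|\cA|$ or one of their adjoints, or of a matrix exponential or logarithm. The symbol $\tilde O$ hides only logarithmic factors. For linear $f$ this replaces \eqref{old} by $\tilde O(1/\e)$.
\end{itemize}

Theorem~\ref{thm:H} is a skew-symmetric counterpart of two known results. Strongly convex prox-functions are governed by martingale type \cite{SST11}, and quadratic forms that are differences of convex functions are governed by martingale transforms \cite{KKV08}. A link between the vector-valued Hilbert transform and plurisubharmonic functions appears in \cite{OY21}. We credit the other ingredients where they are used.

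\subsection{Paper organization}
Section~\ref{sec:area} recalls area convexity. Section~\ref{sec:H} determines the smallest range of an area-convex function. Section~\ref{sec:matrix} constructs the matrix prox-function, and Section~\ref{sec:method} builds a method on it. These two sections can be read without Section~\ref{sec:H}. Section~\ref{sec:main} gives the complexity bounds and examples, and Section~\ref{sec:disc} lists open questions.

\section{Area-convex prox-functions}\label{sec:area}

Let $Q$ and $\cY$ be convex subsets of finite-dimensional Euclidean spaces, and let $\cZ=Q\times\cY$. For $z=(x,y)$ and $z'=(x',y')$ put
\[
\omega(z,z')=\la\cA x',y\ra-\la\cA x,y'\ra .
\]
We call a convex function $r:\cZ\to\R$ \emph{area-convex} if for all $z_1,z_2,z_3\in\cZ$
\begin{equation}\label{AC}
r(z_1)+r(z_2)+r(z_3)-3r\Big(\frac{z_1+z_2+z_3}3\Big)\ge|\omega(z_2-z_1,z_3-z_1)| .
\end{equation}
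This property is preserved if we add a convex function to $r$ or multiply $r$ by a number greater than one. The \emph{range} of $r$ is $\sup r-\inf r$. A \emph{$\delta$-minimizer} of a function is a point where it exceeds its infimum by at most $\delta$.

The two lemmas of this section are versions of results of Sherman \cite{She17}. We prove them in the form we need. The first describes one step of dual extrapolation \cite{Nes07}.

\begin{lemma}\label{lem:step}
Let $\eta>0$ and $\Psi,h:\cZ\to\R$, where $\Psi/(2\eta)$ is area-convex and bounded below. Let $z^0$ be a $\delta$-minimizer of $\Psi$, and let $w$ be a $\delta$-minimizer of $\Psi+2\eta(\omega(z^0,\cdot)+h)$. Then
\[
\inf\big[\Psi+\eta(\omega(w,\cdot)+h)\big]\ge\inf\Psi+\eta h(w)-\delta .
\]
\end{lemma}

\begin{proof}
By the choice of $w$, every $z\in\cZ$ satisfies
\[
\tfrac12\Psi(z)+\eta h(z)\ge\tfrac12\Psi(w)+\eta h(w)+\eta\,\omega(z^0,w-z)-\delta/2 .
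\]
Add $\frac12\Psi(z)+\eta\,\omega(w,z)$ to both sides. Since $\omega(w,z)+\omega(z^0,w-z)=\omega(w-z^0,z-z^0)$, the right side becomes
\[
\tfrac12\big[\Psi(z)+\Psi(w)+2\eta\,\omega(w-z^0,z-z^0)\big]+\eta h(w)-\delta/2 .
\]
By \eqref{AC}, the bracket is at least $3\inf\Psi-\Psi(z^0)\ge2\inf\Psi-\delta$.
\end{proof}

The lemma shows why the range matters. Start from an area-convex $\Psi=r$ of range $\Theta$, and take $\eta=1/2$ and $h(x,y)=f(x)+\la b,y\ra$. Apply the lemma $N$ times, adding $\eta(\omega(w,\cdot)+h)$ to $\Psi$ each time. The mean $\bar w$ of the points $w$ then satisfies
\[
h(\bar w)-h(z)-\omega(\bar w,z)\le2\Theta/N+2\delta\qquad\text{for all }z\in\cZ.
\]
The supremum of the left side is the duality gap of $\bar w$ in \eqref{SP}.

We write $d^2r[a]$ for the second derivative of $r$ in the direction $a$.

\begin{lemma}\label{lem:second}
Let $\cZ$ be relatively open and let $r\in C^2(\cZ)$. Let $a,b$ range over the directions parallel to $\cZ$.
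\begin{enumerate}
\item[(a)] If $r$ is area-convex, then $d^2r[a]+d^2r[b]\ge2\sqrt3\,|\omega(a,b)|$ everywhere.
\item[(b)] If $d^2r[a]+d^2r[b]\ge2|\omega(a,b)|$ everywhere, then $7r$ is area-convex.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z_j=z+t\big(a\cos\frac{2\pi j}3+b\sin\frac{2\pi j}3\big)$, the right side of \eqref{AC} equals $\frac{3\sqrt3}2t^2|\omega(a,b)|$. As $t\to0$, the left side equals $\frac34t^2(d^2r[a]+d^2r[b])+o(t^2)$. This proves (a).

In (b), the choice $b=0$ shows that $r$ is convex. Every triple of points has the form above with $t=2$. The function $g(u,v)=r(z+ua+vb)$ is then defined on an equilateral triangle whose inscribed circle is the unit circle. Since $\Delta g\ge2|\omega(a,b)|$, the mean of $g$ over this circle is at least $r(z)+|\omega(a,b)|/2$. By convexity, $g$ lies below its affine interpolant at the vertices, so the same mean is at most $\frac13\sum_jr(z_j)$. Hence the left side of \eqref{AC} is at least $\frac32|\omega(a,b)|$. The right side is $6\sqrt3\,|\omega(a,b)|$, and $4\sqrt3<7$.
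\end{proof}

\section{Prox-functions for general affine constraints}\label{sec:H}

In this section $Q$ and $\cY$ are compact. Integrals over $\T=\R/2\pi\mathbb Z$ are taken with respect to the uniform probability measure. The Hilbert transform is given by $\cH1=0$, $\cH\cos kt=\sin kt$ and $\cH\sin kt=-\cos kt$ for $k\ge1$. It is a skew-adjoint contraction of $L_2(\T)$, and it acts on vector functions coordinatewise. For measurable $z=(x,y):\T\to\cZ$ put
\[
\cB(z)=\int_\T\la\cA\cH x,y\ra,\qquad\hbar=\sup_z\cB(z).
\]
Adding a constant to $z$ does not change $\cB(z)$. Let $\Theta_*$ be the infimum of the ranges of area-convex functions on $\cZ$.

\begin{theorem}\label{thm:H}
For all finite-dimensional compact convex sets $Q$, $\cY$ and every linear map $\cA$,
\[
\sqrt3\,\hbar\le\Theta_*\le4\hbar .
\]
\end{theorem}

The upper bound combines Burkholder's idea of taking the extremal function of an inequality \cite{Bur81} with Bourgain's use of widely separated frequencies \cite{Bou83}.

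\begin{proof}
\emph{Lower bound.} Let $r$ be area-convex with range $\Theta<\infty$, and let $z:\T\to\cZ$ be measurable. Contracting $z$ by a factor $\lambda<1$ towards a relative interior point of $\cZ$ multiplies $\cB(z)$ by $\lambda^2$. We may therefore assume that $z$ takes values in a compact convex subset of the relative interior. Convolution with a smooth probability density of small support in the affine hull preserves convexity and \eqref{AC} near this subset, and does not increase the range. So we may also assume that $r$ is smooth.

Extend $z=(x,y)$ and $\tilde x=\cH x$ harmonically to the unit disc, with coordinates $(u,v)$. The extension of $z$ stays in the same convex set. We have $\tilde x(0)=0$, $\tilde x_u=-x_v$ and $\tilde x_v=x_u$. Therefore
\[
\Delta\la\cA\tilde x,y\ra=2\la\cA\tilde x_u,y_u\ra+2\la\cA\tilde x_v,y_v\ra=-2\omega(z_u,z_v),
\qquad
\Delta\, r(z)=d^2r[z_u]+d^2r[z_v].
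\]
By Lemma~\ref{lem:second}(a), the function $r(z)-\sqrt3\la\cA\tilde x,y\ra$ is subharmonic. Its mean over the circle of radius $\varrho<1$ is thus at least $r(z(0))$. Hence the mean of $\sqrt3\la\cA\tilde x,y\ra$ over that circle is at most $\Theta$. As $\varrho\to1$, the harmonic extensions converge to their boundary values in $L_2$. This gives $\sqrt3\,\cB(z)\le\Theta$.

\emph{Upper bound.} For $\bar z\in\cZ$ define
\[
\beta(\bar z)=\sup\Big\{\cB(z):\ z:\T\to\cZ,\ \int_\T z=\bar z\Big\}\in[0,\hbar].
\]
We show that $-4\beta$ is area-convex.

Let $p\in\{2,3\}$, and split $\T$ into $p$ consecutive equal arcs with indicators $\chi_1,\dots,\chi_p$. Let $z_j=(x_j,y_j):\T\to\cZ$ have means $\bar z_j=(\bar x_j,\bar y_j)$. For $k$ divisible by $p$ put
\[
z^{(k)}(t)=\sum_j\chi_j(t)z_j(kt),\qquad z^\circ=\sum_j\chi_j\bar z_j .
\]
The function $z^{(k)}$ takes values in $\cZ$ and has mean $\frac1p\sum_j\bar z_j$. It tends to $z^\circ$ weakly in $L_2$ as $k\to\infty$. We claim that
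\begin{equation}\label{glue}
\cB(z^{(k)})\to\cB(z^\circ)+\frac1p\sum_j\cB(z_j).
\end{equation}

Let $\psi$ be bounded with mean zero, let $\chi\in L_2(\T)$, and consider the difference
\[
\cH[\chi\,\psi(k\cdot)]-\chi\,(\cH\psi)(k\cdot).
\]
It vanishes if $\chi$ is a trigonometric polynomial of degree less than $k$, because multiplication by $\chi$ does not change the sign of any frequency of $\psi(k\cdot)$. In general, its $L_1$-norm is at most $2\|\chi\|_{L_2}\|\psi\|_{L_\infty}$. By density it tends to zero in $L_1$ for every $\chi$. Taking $\chi=\chi_j$ and $\psi=x_j-\bar x_j$, we get
\[
\cH x^{(k)}=\cH x^\circ+\sum_j\chi_j\,(\cH x_j)(k\cdot)+o(1)\qquad\text{in }L_1 .
\]
Apply $\cA$ and integrate against the uniformly bounded functions $y^{(k)}$. The first term tends to $\cB(z^\circ)$ by weak convergence. The second term gives exactly $\frac1p\sum_j\cB(z_j)$. This proves \eqref{glue}.

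Next, $\cB(z^\circ)=\sum_{i,j}c_{ij}\la\cA\bar x_i,\bar y_j\ra$ with $c_{ij}=\int_\T\chi_j\cH\chi_i$. The matrix $(c_{ij})$ is skew-symmetric and invariant under cyclic shifts of the indices. For $p=2$ it is therefore zero. Then \eqref{glue} shows that $\beta$ is midpoint concave. Being bounded, $\beta$ is concave.

For $p=3$ we have $c_{12}=c_{23}=c_{31}=c$, and hence $\cB(z^\circ)=-c\,\omega(\bar z_2-\bar z_1,\bar z_3-\bar z_1)$. By Parseval's identity,
\[
c=2\sum_{l\ge1}\frac{\sin^2(\pi l/3)}{\pi^2l^2}\sin\frac{2\pi l}3
=\frac{3\sqrt3}{4\pi^2}\Big(1-\frac1{2^2}+\frac1{4^2}-\frac1{5^2}+\cdots\Big)
>\frac{9\sqrt3}{16\pi^2}>\frac1{12}.
\]
Exchanging two of the points changes the sign of $\omega$. Taking suprema over the $z_j$ in \eqref{glue}, we therefore obtain
\[
\beta\Big(\frac{\bar z_1+\bar z_2+\bar z_3}3\Big)\ge\frac13\sum_j\beta(\bar z_j)+\frac1{12}|\omega(\bar z_2-\bar z_1,\bar z_3-\bar z_1)| .
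\]
This is \eqref{AC} for $r=-4\beta$, whose range is at most $4\hbar$.
\end{proof}

\begin{corollary}\label{cor:H}
\begin{enumerate}
\item[(a)] Let $1\le p\le\infty$, $1/p+1/p'=1$ and $p^*=\max\{p,p'\}$. Let $\cY$ be the unit ball of $\ell_{p'}^m$, and let $\|\cA x\|_p\le1$ on $Q$. Then $\Theta_*\le4e\min\{p^*,2+\ln m\}$.
\item[(b)] Let $Q$ be the unit simplex in $\R^n$, $n\ge2$, let $\cY=[-1,1]^n$, and let $\cA$ be the identity. Then $\Theta_*\ge\frac{2\sqrt3}\pi\ln\frac n\pi$.
\item[(c)] There is an absolute constant $c>0$ with the following property. For every $n$ there are compact convex sets $Q,\cY\subset\R^{2n}$ with $|\la x,y\ra|\le1$ on $Q\times\cY$ such that $\Theta_*\ge cn^{1/3}$ for the identity map.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $1<p<\infty$, the norm of $\cH$ on real $L_p(\T)$ is $\cot\frac\pi{2p^*}\le p^*$ \cite{Pic72}. Applying this to each coordinate of $\cA x$ gives $\hbar\le p^*$. If $p^*>2+\ln m$, take $q$ between $p$ and $2$ with $q^*=2+\ln m$. The norms of $\ell_p^m$ and $\ell_q^m$ differ by a factor of at most $e$, so $\hbar\le eq^*$.

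(b) Let $x(t)$ be the $j$-th vertex of the simplex on the $j$-th of $n$ equal arcs. This gives $\hbar\ge n\|\cH\chi\|_{L_1}$, where $\chi$ is the indicator of $[-\pi/n,\pi/n]$. The operator $\cH$ is convolution with $\cot(t/2)$. Hence $n|\cH\chi(t)|\ge\cot\frac{|t|+\pi/n}2$ for $\pi/n<|t|<\pi-\pi/n$, and
\[
\hbar\ge\frac1\pi\int_{2\pi/n}^\pi\cot\frac t2\,dt=\frac2\pi\ln\frac1{\sin(\pi/n)}\ge\frac2\pi\ln\frac n\pi .
\]

(c) We use Bourgain's small sums of sines \cite{Bou84}. There are positive integers $k_1,\dots,k_n$ and an absolute constant $C$ such that $|\sum_j\sin k_jt|\le Cn^{2/3}$ for all $t$. We allow repetitions, which makes the proof short. Draw the $k_j$ independently from $\{1,\dots,D\}$, where $D=\lceil\exp(n^{1/3})\rceil$, with probabilities proportional to $1/k$. Since $|\sum_{k\le D}k^{-1}\sin kt|\le2$, the expectation of the sum is at most $2n^{2/3}$ in absolute value. By Hoeffding's inequality, with positive probability the deviation is $O(\sqrt{n\ln(nD)})=O(n^{2/3})$ at all of $nD$ equally spaced points. The sum is $nD$-Lipschitz, so the bound extends to all $t$.

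Put $x(t)=(\cos k_jt,\sin k_jt)_{j\le n}$ and $y=\cH x/(Cn^{2/3})$. Let $Q$ and $\cY$ be the convex hulls of these two curves. Then
\[
|\la x(t),y(t')\ra|=\frac{|\sum_j\sin k_j(t'-t)|}{Cn^{2/3}}\le1,\qquad\cB(x,y)=\frac{n^{1/3}}C.\qedhere
\]
\end{proof}

\section{A prox-function for matrix affine constraints}\label{sec:matrix}

Theorem~\ref{thm:H} suggests looking for prox-functions inside proofs of inequalities for $\cH$. For the simplex the relevant one is Zygmund's $L\ln L$ inequality, which can be proved with the harmonic function $\re(z\ln z)$ \cite{Zyg}. A noncommutative version of that inequality is given in \cite{Ran98}. We now turn the matrix form of this harmonic function into a prox-function.

For a square matrix put $\re Z=(Z+Z^*)/2$ and $\im Z=(Z-Z^*)/(2\ii)$. For Hermitian matrices put $\la X,Y\ra=\tr XY$. If $\re Z\succ0$, the spectrum of $Z$ lies in the open right half-plane, and $\ln Z$ denotes the principal logarithm. For $\rho\succ0$ and $s\in[0,1]$ we define a positive definite quadratic form on complex matrices by
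\[
q_{s,\rho}(K)=\tr\big[\rho\,(sKK^*+(1-s)K^*K)\big].
\]
The next lemma collects standard facts about the logarithm (see \cite{Hig08,Kat62}).

\begin{lemma}\label{lem:log}
Let $\rho=\re Z\succ0$.
\begin{enumerate}
\item[(a)] For every complex matrix $H$ and every $s\in[0,1]$, the equation $sZK+(1-s)KZ=H$ has a unique solution $K_s$. The derivative of the logarithm satisfies
\[
D\ln Z[H]=\int_0^1K_s\,ds,\qquad\re\tr\big(H^*D\ln Z[H]\big)=\int_0^1q_{s,\rho}(K_s)\,ds .
\]
\item[(b)] $\|\im\ln Z\|_\infty<\pi/2$.
\item[(c)] $\re\ln Z\preceq\ln(2\|Z\|_\infty)\,I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\re\tr\big[K^*(sZK+(1-s)KZ)\big]=q_{s,\rho}(K)$. This gives unique solvability, and it shows that the second formula follows from the first. Suppose that $Z$ is diagonalizable with eigenvalues $\lambda_j$. In a basis of eigenvectors, $D\ln Z$ multiplies the entry $(j,l)$ of $H$ by the divided difference of $\ln$ at $\lambda_j,\lambda_l$. This divided difference equals $\int_0^1(s\lambda_j+(1-s)\lambda_l)^{-1}ds$, which proves the first formula. The general case follows by continuity.

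(b) If $\re M\succ0$, then
\begin{equation}\label{inv}
\re M^{-1}=(M^{-1})^*(\re M)M^{-1}\succ0 .
\end{equation}
Hence $\frac d{dt}\im\ln(Z+\ii tI)=\re(Z+\ii tI)^{-1}\succ0$. Since $\im\ln(Z+\ii tI)\to\pm\frac\pi2I$ as $t\to\pm\infty$, the claim follows.

(c) By scaling, assume that $\|Z\|_\infty=1$. We have
\[
\re\ln Z=\int_0^\infty\big[(1+t)^{-1}I-\re(Z+tI)^{-1}\big]dt .
\]
By \eqref{inv}, the integral over $[0,1]$ is at most $(\ln2)I$. For $t\ge1$ and $M=Z+tI$,
\[
(1+t)\re M-M^*M=(t-1)(I-\re Z)+(I-Z^*Z)\succeq0 .
\]
By the identity in \eqref{inv}, the integrand is then negative semidefinite.
\end{proof}

Let $S(X)=\tr X\ln X$, and let $W_\rho[H]$ be the second derivative of $S$ at $\rho\succ0$ in a Hermitian direction $H$. Apply Lemma~\ref{lem:log}(a) with $Z=\rho$. In this case $K\mapsto s\rho K+(1-s)K\rho$ is the self-adjoint operator of the form $q_{s,\rho}$, so
\begin{equation}\label{W}
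W_\rho[H]=\tr\big(H\,D\ln\rho[H]\big)=\int_0^1\max_K\big\{2\re\tr(HK)-q_{s,\rho}(K)\big\}\,ds .
\end{equation}

We now define the two main functions. For Hermitian $m\times m$ matrices $\rho,V,Y$ with $\rho\succ0$ and $\|Y\|_\infty<\pi/2$, put
\begin{equation}\label{Phi}
\begin{gathered}
\varphi(\rho,V)=\re\tr(Z\ln Z-Z),\qquad Z=\rho+\ii V,\\
\Phi(\rho,Y)=\sup_V\{\varphi(\rho,V)+\la V,Y\ra\}.
\end{gathered}
\end{equation}
Since $d\tr(Z\ln Z-Z)=\tr(\ln Z\,dZ)$, we have
\begin{equation}\label{grad}
\nabla_\rho\varphi=\re\ln Z,\qquad\nabla_V\varphi=-\im\ln Z .
\end{equation}
For $m=1$ one finds $\Phi(\rho,y)=\rho\ln\rho-\rho-\rho\ln\cos y$. Replacing $-\ln\cos y$ by $y^2/2$ gives a function of the kind used in \cite{She17,JST19}.

\begin{theorem}\label{thm:Phi}
The function $\Phi$ is finite and smooth on its domain, and the following hold.
\begin{enumerate}
\item[(a)] $0\le\partial_\rho^2\varphi(\rho,V)[H]\le W_\rho[H]$ for every Hermitian $H$.
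\item[(b)] $\min_Y\{\Phi(\rho,Y)-\la V,Y\ra\}=\varphi(\rho,V)$, and the minimum is attained at $Y=\im\ln(\rho+\ii V)$.
\item[(c)] If $\tr\rho=\tau$ and $\|Y\|_\infty\le\pi/2-\gamma$ with $\gamma>0$, then
\[
\tau\ln(\tau/m)-\tau\le\Phi(\rho,Y)\le\tau\ln(4\tau/\gamma).
\]
\item[(d)] For all Hermitian $\dot\rho$, $\dot Y$ and $H$,
\begin{equation}\label{key}
d^2\Phi(\rho,Y)[(\dot\rho,\dot Y)]+W_\rho[H]\ge2|\la H,\dot Y\ra| .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $K_s$ from Lemma~\ref{lem:log}(a). By \eqref{grad},
\[
a:=\partial^2_\rho\varphi[H]=\int_0^1\re\tr(HK_s)\,ds=\int_0^1q_{s,\rho}(K_s)\,ds .
\]
This is positive for $H\ne0$. Substituting $K=K_s$ in \eqref{W} gives $W_\rho[H]\ge2a-a=a$. Since $D\ln Z$ is complex linear, we also get $\partial_V^2\varphi[H]=-a$. So the Hessian of $\varphi$ in $V$ is negative definite.

(c) The value $\varphi(t\rho,V)$ is the sum of $\re(\lambda\ln\lambda-\lambda)$ over the eigenvalues $\lambda$ of $t\rho+\ii V$. It therefore tends to $-\frac\pi2\|V\|_1$ as $t\downarrow0$. Integrate its derivative over $t\in(0,1]$, using \eqref{grad} and Lemma~\ref{lem:log}(c). This gives
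\[
\varphi(\rho,V)\le-\tfrac\pi2\|V\|_1+\tau\ln\big(2(\tau+\|V\|_1)\big).
\]
With $v=\tau+\|V\|_1$ we obtain
\begin{equation}\label{coercive}
\varphi(\rho,V)+\la V,Y\ra\le\gamma\tau-\gamma v+\tau\ln2v .
\end{equation}
The right side is largest at $v=\tau/\gamma$, and $\gamma-1\le\pi/2-1<\ln2$. This proves the upper bound. For the lower bound take $V=0$.

(b) By \eqref{coercive}, the supremum in \eqref{Phi} is attained. By strict concavity and \eqref{grad}, the maximizer is the unique solution $V$ of $\im\ln(\rho+\ii V)=Y$. By the implicit function theorem it depends smoothly on $(\rho,Y)$, so $\Phi$ is smooth. We always have $\Phi(\rho,Y)-\la V,Y\ra\ge\varphi(\rho,V)$. Equality holds at $Y=\im\ln(\rho+\ii V)$, which lies in the domain by Lemma~\ref{lem:log}(b).

(d) Let $V$ be the maximizer, and write $Z=\rho+\ii V$ and $\ln Z=U+\ii Y$. Then $\nabla_\rho\Phi=U$ and $\nabla_Y\Phi=V$. Denote derivatives in the direction $(\dot\rho,\dot Y)$ by dots, so that $\dot U+\ii\dot Y=D\ln Z[\dot Z]$. Let $K_s$ solve $sZK+(1-s)KZ=\dot Z$. By Lemma~\ref{lem:log}(a),
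\[
d^2\Phi[(\dot\rho,\dot Y)]=\la\dot U,\dot\rho\ra+\la\dot V,\dot Y\ra
=\re\tr\big(\dot Z^*D\ln Z[\dot Z]\big)=\int_0^1q_{s,\rho}(K_s)\,ds .
\]
Now substitute $K=\mp\ii K_s$ in \eqref{W}. This does not change the value of $q_{s,\rho}$, and
\[
\int_0^1\re\tr(\mp\ii HK_s)\,ds=\re\tr\big[\mp\ii H(\dot U+\ii\dot Y)\big]=\pm\la H,\dot Y\ra .
\]
Hence $W_\rho[H]\ge\pm2\la H,\dot Y\ra-d^2\Phi[(\dot\rho,\dot Y)]$.
\end{proof}

From here to the end of Section~\ref{sec:method} we assume that $\Lambda=1$ in \eqref{Lambda}. We put
\[
\rho(X)=|\cA|X+I/m,\qquad\cY^\circ=\{Y=Y^*:\ \|Y\|_\infty<\pi/2\}.
\]
For $X\in\cD_n$ we have $\rho(X)\succ0$, $1\le\tr\rho(X)\le2$ and $\|\cA X\|_1\le\tr|\cA|X\le1$. The next lemma is a signed form of the monotonicity of the metric $W$ under completely positive maps, with the usual proof \cite{LR99}.

\begin{lemma}\label{lem:DP}
For $X\succ0$ and Hermitian $H$, both $W_{\rho(X)}[\cA H]$ and $W_{\rho(X)}[|\cA|H]$ are at most $W_X[H]$.
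\end{lemma}

\begin{proof}
Given $K$, put $K'=\sum_j\epsilon_jE_j^*KE_j$. Then $\tr((\cA H)K)=\tr(HK')$. We can write $K'=E^*\diag(\epsilon_jK)E$, where $E$ is the block column formed by the $E_j$. Since $\Lambda=1$, we have $EE^*\preceq I$. Therefore
\[
K'^*K'\preceq\sum_jE_j^*K^*KE_j,\qquad K'K'^*\preceq\sum_jE_j^*KK^*E_j .
\]
It follows that $q_{s,X}(K')\le q_{s,\rho(X)}(K)$, and \eqref{W} gives the first bound. For the second, take all $\epsilon_j=1$.
\end{proof}

\begin{theorem}\label{thm:r}
Let $\Lambda=1$ and $r(X,Y)=\Phi(\rho(X),Y)+S(X)$. Then $7r$ is area-convex on $\cD_n\times\cY^\circ$. If $\|Y\|_\infty\le\pi/2-\gamma$ with $\gamma>0$, then
\begin{equation}\label{range}
r(X,Y)-\inf r\le2\ln(8m/\gamma)+\ln n+1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $X\succ0$ and $\rho=\rho(X)$, and take two directions $a=(H,K)$ and $b=(H',K')$. We pair the term with $\Phi$ in each direction with the entropy term in the other. By Lemma~\ref{lem:DP} and \eqref{key},
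\begin{align*}
d^2r[a]+d^2r[b]&\ge\big(d^2\Phi[(|\cA|H,K)]+W_\rho[\cA H']\big)+\big(d^2\Phi[(|\cA|H',K')]+W_\rho[\cA H]\big)\\
&\ge2|\la\cA H',K\ra|+2|\la\cA H,K'\ra|\ge2|\omega(a,b)| .
\end{align*}
Lemma~\ref{lem:second}(b) gives area convexity for $X\succ0$. It extends to singular $X$ by continuity.

Theorem~\ref{thm:Phi}(c) with $1\le\tau\le2$ gives $\Phi\ge-2\ln m-1$ everywhere, and $\Phi\le2\ln(8/\gamma)$ at the given point. Together with $-\ln n\le S\le0$, this proves \eqref{range}.
\end{proof}

On the unit spectral ball, $7r$ has range $O(\ln(2nm))$. When $m=n$ and $\cA$ is the identity, no area-convex function has a range of smaller order. This follows from Corollary~\ref{cor:H}(b) by restriction to diagonal matrices.

\begin{remark}\label{naive}
The direct analogue $\tr(XY^2)+CS(X)$ of Sherman's function is not convex on $\cD_2\times\{\|Y\|_\infty\le1\}$ for any $C$. Let $\Sigma=e_1e_2^T+e_2e_1^T$, and consider the point $X=\diag(1-\kappa,\kappa)$, $Y=\Sigma/2$. The second derivative in the direction $(-\Sigma,\ e_2e_2^T/(2\kappa))$ equals
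\[
-\frac1{2\kappa}+\frac{2C}{1-2\kappa}\ln\frac{1-\kappa}\kappa ,
\]
which is negative for small $\kappa$.
\end{remark}

\section{A primal-dual method for stochastic problems with matrix affine constraints}\label{sec:method}

Let $n\ge2$ and let $f$ be convex on $\cD_n$. We assume that for all $X,X'\in\cD_n$
\begin{equation}\label{assume}
\begin{gathered}
\|\nabla f(X)-\nabla f(X')\|_\infty\le L\|X-X'\|_1,\\
\E\nabla f(X,\xi)=\nabla f(X),\qquad\E\|\nabla f(X,\xi)-\nabla f(X)\|_\infty^2\le\sigma^2 .
\end{gathered}
\end{equation}
Oracle answers are Hermitian, and different calls use independent samples $\xi$. In this section $\Lambda=1$ and $R_y=\pi/2$.

Put $\KL(X,X')=S(X)-\la\ln X',X\ra$ and $\operatorname{Gibbs}(\Gamma)=e^{-\Gamma}/\tr e^{-\Gamma}$. On $\cD_n$ we have Pinsker's inequality $\KL(X,X')\ge\frac12\|X-X'\|_1^2$. For $c>0$ and $X^+=\operatorname{Gibbs}(\Gamma/c)$ we also have
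\begin{equation}\label{gibbs}
\la\Gamma,X\ra+cS(X)=\la\Gamma,X^+\ra+cS(X^+)+c\KL(X,X^+).
\end{equation}

The state of the method is a triple $\theta=(c,G,V)$, where $c\ge1$ and $G$, $V$ are Hermitian. It encodes the function
\[
\Psi_\theta(X,Y)=\Phi(\rho(X),Y)+cS(X)+\la G,X\ra-\la V,Y\ra\qquad\text{on }\cD_n\times\cY^\circ .
\]
By Theorem~\ref{thm:r}, $7\Psi_\theta$ is area-convex. Algorithm~\ref{alg:prox} minimizes $\Psi_\theta$ without evaluating $\Phi$. As in \cite{JT23}, it eliminates $Y$ and uses relative smoothness \cite{LFN18} in $X$.

\begin{algorithm}[ht]
\caption{${\tt Prox}(c,G,V)$ with $J$ iterations}\label{alg:prox}
\begin{algorithmic}[1]
\State Let $\mathcal G(X)=G+|\cA|^*\big(\re\ln(\rho(X)+\ii V)\big)$
\State $\Gamma_0=\mathcal G(I/n)$, \quad $X_0=\operatorname{Gibbs}(\Gamma_0/c)$
\For{$j=0,\dots,J-1$}
\State $\Gamma_{j+1}=\frac12\Gamma_j+\frac12\mathcal G(X_j)$, \quad $X_{j+1}=\operatorname{Gibbs}(\Gamma_{j+1}/c)$
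\EndFor
\Ensure $\big(X_J,\ \im\ln(\rho(X_J)+\ii V)\big)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prox}
Let $J\ge1$, $\delta=2^{1-J}\ln n$ and $(\hat X,\hat Y)={\tt Prox}(\theta)$. Then for all $(X,Y)\in\cD_n\times\cY^\circ$
\[
\Psi_\theta(X,Y)\ge\Psi_\theta(\hat X,\hat Y)-\delta+c\KL(X,\hat X).
\]
\end{lemma}

\begin{proof}
Put $g(X)=\varphi(\rho(X),V)+\la G,X\ra$, $\psi=g+cS$ and $\psi_*=\min_{\cD_n}\psi$. By Theorem~\ref{thm:Phi}(b), $\Psi_\theta(X,Y)\ge\psi(X)$, with equality at $(\hat X,\hat Y)$. By \eqref{grad}, $\nabla g=\mathcal G$. Let $\ell_{X'}$ be the linearization of $g$ at a positive definite $X'\in\cD_n$. Theorem~\ref{thm:Phi}(a) and Lemma~\ref{lem:DP} give $0\le d^2g\le d^2S$. Hence
\begin{equation}\label{rel}
g(X)-\KL(X,X')\le\ell_{X'}(X)\le g(X).
\end{equation}

Define $\lambda_0=\ell_{I/n}$ and $\lambda_{j+1}=\frac12(\lambda_j+\ell_{X_j})$. Each $\lambda_j$ is an affine minorant of $g$ with gradient $\Gamma_j$. So $X_j$ minimizes $\lambda_j+cS$ on $\cD_n$, and the minimum value $v_j$ is at most $\psi_*$. By \eqref{rel},
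\[
v_0\ge\psi(X_0)-\KL(X_0,I/n)\ge\psi_*-\ln n .
\]
By \eqref{gibbs}, \eqref{rel} and $c\ge1$,
\[
v_{j+1}\ge\tfrac12\big[v_j+c\KL(X_{j+1},X_j)\big]+\tfrac12\big[\psi(X_{j+1})-\KL(X_{j+1},X_j)\big]\ge\tfrac12v_j+\tfrac12\psi(X_{j+1}).
\]
It follows that $\psi_*-v_j\le2^{-j}\ln n$ and
\[
\psi(X_J)-v_J\le v_J-v_{J-1}\le\psi_*-v_{J-1}\le\delta .
\]
Finally, $\psi(X)\ge\lambda_J(X)+cS(X)=v_J+c\KL(X,X_J)$.
\end{proof}

Algorithm~\ref{alg:main} places the step of Lemma~\ref{lem:step} inside the Similar Triangles Method \cite{GN18,DG}. Each gradient is reused over many inner steps, as in sliding methods \cite{LO21}. Line~3 removes the term $\mu\KL(\cdot,\hat X^k)$ from $\Psi_\theta$, and the inner loop gradually adds it back. Thus $c\ge1$ in every call of {\tt Prox}, and $c=1+\mu$ at the start of every outer iteration.

\begin{algorithm}[ht]
\caption{Similar Triangles Method with the logarithmic multiplier update}\label{alg:main}
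\begin{algorithmic}[1]
\Require $N$, weights $\alpha_k>0$, $\mu>0$, batch size $b$, $J$
\State $\theta=(1+\mu,0,0)$, \quad $A_0=0$, \quad $X^0=I/n$
\For{$k=1,\dots,N$}
\State $(\hat X^k,\cdot)={\tt Prox}(\theta)$, \quad $\theta\gets\theta-\mu\,(1,-\ln\hat X^k,0)$
\State $A_k=A_{k-1}+\alpha_k$, \quad $\tilde X^k=(A_{k-1}X^{k-1}+\alpha_k\hat X^k)/A_k$
\State Let $g_k$ be the mean of $b$ oracle answers at $\tilde X^k$
\State Let $\Delta_k(X,Y)=\big(\mu/\alpha_k,\ \ g_k+\cA^*Y-(\mu/\alpha_k)\ln\hat X^k,\ \ \cA X-B\big)$
\State $T_k=\lceil14\alpha_k\rceil$, \quad $\eta_k=\alpha_k/T_k$
\For{$l=1,\dots,T_k$}
\State $z={\tt Prox}(\theta)$, \quad $w_l={\tt Prox}(\theta+2\eta_k\Delta_k(z))$
\State $\theta\gets\theta+\eta_k\Delta_k(w_l)$
\EndFor
\State $(\bar X^k,\bar Y^k)=\frac1{T_k}\sum_lw_l$, \quad $X^k=(A_{k-1}X^{k-1}+\alpha_k\bar X^k)/A_k$
\EndFor
\Ensure $X^N$, \quad $Y^N=\frac1{A_N}\sum_k\alpha_k\bar Y^k$
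\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:master}
Suppose that $2L\alpha_k^2\le\mu A_k$ for all $k$. Let $T=\sum_kT_k$, $\delta=2^{1-J}\ln n$ and $\zeta_k=\nabla f(\tilde X^k)-g_k$. Fix $\gamma\in(0,\pi/2]$, and let $\Theta$ be the right side of \eqref{range}. Then, for every realization, all $X\in\cD_n$ and all $Y$ with $\|Y\|_\infty\le\pi/2-\gamma$,
\begin{multline}\label{master}
A_N\big[f(X^N)+\la Y,\cA X^N-B\ra-f(X)-\la Y^N,\cA X-B\ra\big]\\
\le\Theta+\mu\ln n+2T\delta+\sum_{k=1}^N\Big(\alpha_k\la\zeta_k,\hat X^k-X\ra+\frac{\alpha_k^2}\mu\|\zeta_k\|_\infty^2\Big).
\end{multline}
\end{lemma}

\begin{proof}
We follow $\inf\Psi_\theta$ along the run. By Lemma~\ref{lem:prox}, line~3 lowers it by at most $\delta$. Put
\[
h_k(X,Y)=\la g_k,X\ra+\la B,Y\ra+\frac\mu{\alpha_k}\KL(X,\hat X^k).
\]
Adding $\eta\Delta_k(w)$ to $\theta$ adds $\eta(\omega(w,\cdot)+h_k)$ to $\Psi_\theta$. We have $1/(2\eta_k)\ge7$, and {\tt Prox} returns $\delta$-minimizers. By Lemma~\ref{lem:step}, each inner step therefore changes $\inf\Psi_\theta$ by at least $\eta_kh_k(w_l)-\delta$. Put $d_k=\|\bar X^k-\hat X^k\|_1$. Convexity and Pinsker's inequality give
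\[
\sum_l\eta_kh_k(w_l)\ge\alpha_k\big(\la g_k,\bar X^k\ra+\la B,\bar Y^k\ra\big)+\frac\mu2d_k^2 .
\]
The initial function $\Psi_\theta$ is $r+\mu S$, and its infimum is at least $\inf r-\mu\ln n$. The terms with $\KL$ cancel in each outer iteration, so the final function is
\[
r(X,Y)+\mu S(X)+\sum_k\alpha_k\big(\la g_k+\cA^*\bar Y^k,X\ra-\la\cA\bar X^k-B,Y\ra\big).
\]
Its value at $(X,Y)$ is at least its infimum. Using \eqref{range}, $S\le0$ and $N\le T$, we obtain
\begin{multline}\label{regret}
\sum_k\alpha_k\big(\la g_k,\bar X^k-X\ra+\la Y,\cA\bar X^k-B\ra-\la\bar Y^k,\cA X-B\ra\big)+\frac\mu2\sum_kd_k^2\\
\le\Theta+\mu\ln n+2T\delta .
\end{multline}

Next, $X^k-\tilde X^k=\frac{\alpha_k}{A_k}(\bar X^k-\hat X^k)$. By smoothness and then convexity of $f$,
\begin{align*}
A_kf(X^k)&\le A_k\big[f(\tilde X^k)+\la\nabla f(\tilde X^k),X^k-\tilde X^k\ra\big]+\frac{L\alpha_k^2}{2A_k}d_k^2\\
&\le A_{k-1}f(X^{k-1})+\alpha_kf(X)+\alpha_k\la g_k+\zeta_k,\bar X^k-X\ra+\frac\mu4d_k^2 .
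\end{align*}
Moreover, $\alpha_k\la\zeta_k,\bar X^k-\hat X^k\ra\le\alpha_k^2\|\zeta_k\|_\infty^2/\mu+\mu d_k^2/4$. Sum these inequalities over $k$ and add \eqref{regret}. Since $A_NX^N=\sum_k\alpha_k\bar X^k$, this gives \eqref{master}.
\end{proof}

\section{Main Results}\label{sec:main}

We return to general $\Lambda$ and $R_y$.

\begin{theorem}\label{thm:main}
Consider problem \eqref{MP} with $n\ge2$ and convex $f$, under \eqref{Kraus}, \eqref{Lambda} and \eqref{assume}. Let $0<\e\le R_y\Lambda$. With the scaling and the parameters given in the proof, Algorithm~\ref{alg:main} returns $X^N\in\cD_n$ such that
\[
\E F(X^N)-\min_{\cD_n}F\le\e .
\]
It makes
\[
O\left(1+\sqrt{\frac{L\ln n}\e}+\frac{\sigma^2\ln^2n}{\e^2}\right)
\]
oracle calls and $O(T\ln T)$ matrix operations, where
\[
T=O\left(\frac{R_y\Lambda}\e\ln\frac{nmR_y\Lambda}\e+\sqrt{\frac{L\ln n}\e}\right).
\]
If $f(X)=\la C,X\ra$ with known $C$, the method is deterministic. In this case it also returns $Y$ such that $\|Y\|_\infty\le R_y$ and
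\[
F(X^N)-\big[\lambda_{\min}(C+\cA^*Y)-\la B,Y\ra\big]\le\e .
\]
\end{theorem}

\begin{proof}
Divide $\cA$, $|\cA|$ and $B$ by $\Lambda$, and divide $f$ and $\e$ by $2R_y\Lambda/\pi$. This reduces the problem to $\Lambda=1$, $R_y=\pi/2$ and $\e\le\pi/2$. It does not change $L/\e$ or $\sigma/\e$. Set
\begin{gather*}
\gamma=\frac\e{10},\qquad\Theta=2\ln\frac{8m}\gamma+\ln n+1,\qquad A=\frac{5\Theta}\e,\qquad\mu=\frac\Theta{\ln n},\\
N=\max\left\{1,\left\lceil\sqrt{\frac{40L\ln n}\e}\,\right\rceil\right\},\qquad\alpha_k=\frac{2Ak}{N(N+1)},\\
b=\max\left\{1,\left\lceil\frac{1000\,\sigma^2\ln^2n}{N\e^2}\right\rceil\right\},\qquad T=\sum_k\lceil14\alpha_k\rceil,\qquad J=\lceil\log_2(4T)\rceil .
\end{gather*}
Then $A_N=A$, $T\le14A+N$ and $2T\delta\le\ln n\le\Theta$. Also $2L\alpha_k^2/A_k\le8LA/N^2\le\mu$, so Lemma~\ref{lem:master} applies.

For fixed Hermitian $n\times n$ matrices $H_i$ and independent random signs $s_i$, the matrix Khintchine inequality \cite{Tro16} states that
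\[
\E\Big\|\sum_is_iH_i\Big\|_\infty^2\le(1+2\lceil\ln n\rceil)\Big\|\sum_iH_i^2\Big\|_\infty .
\]
By symmetrization, conditionally on the earlier batches, it gives
\[
\E\|\zeta_k\|_\infty^2\le\frac{4(1+2\lceil\ln n\rceil)\sigma^2}b\le\frac{20\,\sigma^2\ln n}b .
\]
Since $\sum_k\alpha_k^2\le2A^2/N$, the choice of $b$ yields $\sum_k\alpha_k^2\,\E\|\zeta_k\|_\infty^2/\mu\le\Theta$.

In \eqref{master}, let $X$ be a fixed minimizer of $F$, and let $Y=(\pi/2-\gamma)\operatorname{sign}(\cA X^N-B)$. We have $\|\cA X^N-B\|_1\le2$ and $\|Y^N\|_\infty<\pi/2$. So the left side is at least $A\,(F(X^N)-F(X)-2\gamma)$. The point $\hat X^k$ is computed before the $k$-th batch is drawn, so $\E\la\zeta_k,\hat X^k-X\ra=0$. Hence the right side has expectation at most $4\Theta$, and
\[
\E F(X^N)-F(X)\le4\Theta/A+2\gamma=\e .
\]
The method makes $Nb$ oracle calls. It calls {\tt Prox} $N+2T$ times, and each call uses $O(J)$ matrix operations. This gives the stated counts.

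If $f$ is linear and known, then $\zeta_k=0$, and we may take the supremum over $X$ in \eqref{master}. This proves the last claim with $Y=(2R_y/\pi)Y^N$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $f_*=\min\{f(X):X\in\cD_n,\ \cA X=B\}$. Suppose that this problem is feasible and has a Lagrange multiplier of spectral norm at most $R_y/2$. Then
\[
\E f(X^N)-f_*\le\e,\qquad\E\|\cA X^N-B\|_1\le2\e/R_y .
\]
\end{corollary}

\begin{proof}
We have $\min F\le f_*$, so $\E F(X^N)\le f_*+\e$. This gives the first bound. The multiplier gives $f(X)+\frac{R_y}2\|\cA X-B\|_1\ge f_*$ on $\cD_n$, and the second bound follows by subtraction.
\end{proof}

Table~\ref{tab} compares Theorem~\ref{thm:main} with the earlier first-order bounds. For a diagonal residual, the first term in \eqref{Lambda} reduces to the parameter used in \cite{She17,JT23}, and we recover the iteration counts of these papers up to logarithms.

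\begin{table}[ht]
\caption{Number of matrix operations for linear $f$ and $R_y=\Lambda=1$, without logarithmic factors}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
variable & multiplier & earlier bound & Theorem~\ref{thm:main}\\
\hline
simplex & cube & $1/\e$ \cite{She17} & $1/\e$\\
\hline
$\cD_n$ & cube & $1/\e$ \cite{JT23} & $1/\e$\\
\hline
simplex & spectral ball & $\min\{1/\e^2,\sqrt m/\e\}$ & $1/\e$\\
\hline
$\cD_n$ & spectral ball & $\min\{1/\e^2,\sqrt m/\e\}$ & $1/\e$\\
\hline
\end{tabular}
\end{center}
\end{table}

The following three examples belong to the last two rows. In each of them $f=0$ and $R_y=1$.

\emph{Trace-norm regression.} Let $C_1,\dots,C_n$ and $B$ be Hermitian matrices of trace norm at most one, and put $\cA X=\sum_iX_{ii}C_i$. The spectral decompositions of the $C_i$ give a representation \eqref{Kraus} with $|\cA|X=\sum_iX_{ii}|C_i|$ and $\Lambda=1$. All iterates $X$ are diagonal. After the matrices $|C_i|$ have been computed, the method makes $\tilde O(1/\e)$ passes over the data. It solves, to accuracy $\e$, both sides of
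\[
\min_{x\ge0,\ \sum_ix_i=1}\Big\|\sum_ix_iC_i-B\Big\|_1=\max_{\|Y\|_\infty\le1}\ \min_i\ \la C_i-B,Y\ra .
\]
The right side is the maximum-margin problem under a spectral-norm constraint.

\emph{Quantum marginals.} Let $\mathcal N_1,\dots,\mathcal N_q$ be completely positive trace-preserving maps, for example partial traces, and let $B_1,\dots,B_q$ be density matrices. We want to minimize $\frac1q\sum_k\|\mathcal N_k(X)-B_k\|_1$ over $\cD_n$. Here $\cA X=|\cA|X=\frac1q\diag(\mathcal N_k(X))$ and $\Lambda=1$, so no separate majorant is needed. The method computes $\tilde O(1/\e)$ Gibbs states, while the standard bound for matrix multiplicative weights is $O(\ln n/\e^2)$.

\emph{Sum-type problems on networks.} Suppose that node $k$ of a network holds $(\cA_k,B_k)$, and that each of these $q$ pairs satisfies \eqref{Lambda}. We want to minimize $\frac1q\sum_k\|\cA_kX-B_k\|_1$ over $\cD_n$. The block-diagonal data $\frac1q\diag(\cA_kX)$ and $\frac1q\diag(B_k)$ satisfy \eqref{Lambda} with the same $\Lambda$. The matrices $\rho$, $V$ and $Y$ are block-diagonal, so each node stores its own blocks and computes its own logarithm. A matrix operation needs at most one broadcast or summation of $n\times n$ matrices along a spanning tree. For a tree of height $d$, this gives $\tilde O(d\Lambda/\e)$ communication rounds, and all local steps are in closed form.

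\section{Discussion}\label{sec:disc}

The following questions remain open.
\begin{itemize}
\item Like the methods of \cite{She17,JT23}, Algorithm~\ref{alg:main} applies a majorant of $\cA$. We do not know whether $\tilde O(1/\e)$ applications of $\cA$ and $\cA^*$ alone suffice when $\cA$ is not completely positive.
\item We have not proved that $1/\e$ is the optimal number of matrix operations for \eqref{MP}. The lower bounds of Section~\ref{sec:H} apply only to area-convex functions.
\item The factor $\ln T$ comes from Algorithm~\ref{alg:prox}. For a simplex and a cube, the corresponding factor was removed in \cite{JT23} by warm starts. The same may be possible here.
\item We count exact matrix exponentials and logarithms. They can be computed by standard dense algorithms \cite{Hig08}. We have not analyzed rounding errors, or sketching of the kind used in \cite{JT23}.
\item The function $-4\beta$ from the proof of Theorem~\ref{thm:H} is not given in an efficiently computable form. For matrices, a proof of an inequality for $\cH$ led us to an explicit substitute. The same approach may work in other geometries where $\hbar$ is small.
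\end{itemize}

\end{document}
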